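# Large-Scale Ranking and Selection Beyond Independence: The Exact Cost of Serial Dependence

Claude

*Autonomous unpublished manuscript*

**Abstract.** In ranking and selection (R&S) with independent observations and bounded variances, a budget linear in the number $k$ of alternatives suffices to find the best. In steady-state simulation, each alternative instead delivers one serially dependent run. We determine the budget needed in this setting. If the spectral densities are bounded by $\sigma^2$ and the best mean leads by $\gamma$, the critical budget is $(4/\pi^2)(\sigma^2/\gamma^2)\,k\log k$. With $\rho$ times this budget, the optimal worst-case probability of correct selection tends to $\min\{1,\rho\}$. The lower bound applies to every adaptive algorithm and holds even for uncorrelated observations. A decoupled upper confidence bound (UCB) algorithm that knows neither $\sigma$ nor $\gamma$ attains the critical budget, and the result extends to shrinking mean gaps. Under long-range dependence with Hurst index $h$, the optimal budget has order $k^{1/(2-2h)}$. A linear budget remains sufficient for short-memory reversible Markov chains. For strongly mixing output, it is sufficient exactly when the mixing rate is summable, and sample-mean UCB algorithms can then fail where a robust one succeeds.

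## 1. Introduction

Ranking and selection (R&S) uses noisy observations to find the alternative with the largest mean among $k$ candidates. Classical procedures, starting with Bechhofer (1954), need a budget of order $k\log k$. A central finding of the large-scale literature is that adaptive sampling removes the logarithm (Even-Dar et al. 2006, Hong et al. 2022, Zhong and Hong 2022). Algorithms that keep a nonvanishing probability of correct selection (PCS) with a linear budget are called sample optimal.

This theory was built on two assumptions: the observations are sub-Gaussian, and they are independent. Li, Fan, and Hong (2025b) removed the first. They showed that a broad class of upper confidence bound (UCB) algorithms is sample optimal whenever the variances are bounded.

Their motivating applications include queues, communication networks, and financial portfolios, where the second assumption often fails too. A steady-state simulation commonly produces one long run per alternative, and successive observations are dependent. The usual remedy is to replace the variance by the long-run variance parameter and appeal to a functional central limit theorem (Kim and Nelson 2006). One might therefore expect a linear budget to suffice whenever the output has short memory.

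We show that this expectation is false, and we find the exact replacement. Suppose that the spectral densities are bounded by $\sigma^2$, and let $\Delta_i$ be the mean gap of alternative $i$. For gap configurations that include both of those studied by Li et al. (2025b), the critical budget is

$$B_k^*=\frac{4\sigma^2}{\pi^2}\,\log k\,\sum_{i=2}^k\Delta_i^{-2}. \tag{1}$$

With budget $\rho B_k^*$, the optimal worst-case PCS tends to $\min\{1,\rho\}$ (Theorem 1). In particular, no algorithm is sample optimal. The hard instances are uncorrelated, have exponential moments of every order, and satisfy a functional central limit theorem. A linear budget suffices for independent non-Gaussian output, and also for short-memory Gaussian output. The logarithm is thus the cost of giving up both assumptions together.

The constant $4/\pi^2$ comes from asking how long, on average, a stationary run can imitate a run with a larger mean. We bound this time by testing the run against semicircles placed over its periods of imitation. The Hilbert transform of the same semicircle gives the least favorable noise.

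We then treat other dependence structures. For a fixed gap, the worst-case budgets are as follows.

| Output | Optimal budget | Result |
|---|---|---|
| Uncorrelated, or bounded spectral density | $(4/\pi^2+o(1))(\sigma^2/\gamma^2)k\log k$ | Theorem 1 |
| Long memory, Hurst index $h\in(1/2,1)$ | $\Theta(k^{1/(2-2h)})$ | Theorem 2 |
| Reversible Markov, short memory | $\Theta(k)$ | Theorem 3 |
| Strongly mixing at rate $\alpha(n)$, bounded variance | $\Theta(k)$ if and only if $\sum_n\alpha(n)<\infty$ | Theorem 4 |

The results are theoretical and worst-case, and they concern one stationary run per alternative. If independent stationary replications are available, the theorem of Li et al. (2025b) applies to their means. Our lower bounds therefore also measure what a single long run can cost relative to replications, a comparison that Whitt (1991) made for estimation.

### 1.1. Related Literature

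The closest works are Li et al. (2025a, 2025b). From them we take the boundary-crossing argument and its combination with selection by the largest sample size. For independent observations, Hassidim et al. (2020) study the leading constant of the linear budget, and Aronow et al. (2026) determine the instance-wise Gaussian sample complexity up to constants. These results do not cover serial dependence.

R&S procedures for steady-state simulation are justified with $k$ fixed and the gap tending to zero (Goldsman et al. 2002, Kim and Nelson 2006). Markovian bandits have been analyzed for parametric finite-state chains, again with $k$ fixed (Anantharam et al. 1987, Moulos 2019). We know of no earlier determination of the budget's growth in $k$ for the classes above.

Several of our tools are classical. Comparing a system with one in which a single alternative is raised is standard in bandit lower bounds (Mannor and Tsitsiklis 2004). Poisson sums of pulses are familiar models of scaling behavior (Cox 1984, Cioczek-Georges and Mandelbrot 1995). The semicircle is the mean exit time of a Cauchy process from an interval (Getoor 1961). Section 5.2 combines the queueing argument of Kingman (1962) with the martingale decompositions of Kipnis and Varadhan (1986) and Lyons and Zheng (1988).

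Section 2 states the problem and the algorithms. Section 3 develops general PCS bounds, and Section 4 presents the main theorem. Section 5 treats other dependence structures, and Section 6 concludes. Proofs are in the E-Companion.

## 2. Problem Statement

### 2.1. Notations and Preliminaries

Alternative $i$ generates a strictly stationary run $X_{i,1},X_{i,2},\ldots$ with mean $\mu_i$. Sampling it reveals the next observation of its run. Different runs are independent, and $\bar X_i(n)$ is the average of the first $n$ observations of run $i$.

An algorithm may be adaptive and randomized. It takes at most $B$ observations, $n_i$ of them from alternative $i$, and selects an alternative $i^*$. We label the best alternative 1, but the algorithm does not know the labeling. Its *worst-case PCS* on a class is the infimum of $\Pr\{i^*=1\}$ over all instances and labelings. The *indifference-zone (IZ) condition* is $\mu_1-\mu_i\ge\gamma$ for all $i\ge2$, with $\gamma>0$ fixed.

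**Definition 1 (Sample Optimality).** An algorithm is sample optimal on a class if, for some $c$, its worst-case PCS with $B=ck$ stays bounded away from zero as $k\to\infty$.

### 2.2. Decoupled UCB Algorithms

An index $U_i(n)$ is *decoupled* if the only observations it uses are $X_{i,1},\ldots,X_{i,n}$.

**Algorithm 1 (Decoupled UCB with batch size $m$).**

1. Take $m$ observations from each alternative.
2. While at least $m$ units of budget remain, take $m$ observations from an alternative with the largest current index.
3. Select an alternative with the largest sample size.

**Example 1 (Meta-UCB of Li et al. 2025b).** Take $m=1$ and $U_i(n)=\bar X_i(n)+f(n)$, where $f\ge0$ and $f(n)\to0$.

**Example 2 (Batched Greedy).** For $B\ge4k$, take $m=\lfloor B/(4k)\rfloor$ and $U_i(n)=\bar X_i(n)$. This is a close relative of the explore-first greedy procedure of Li et al. (2025a).

**Example 3 (Window-UCB).** For $k\ge16$, take $m=1$ and

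$$U_i(n)=\min_{0\le s<n}\frac{X_{i,s+1}+\cdots+X_{i,n}+a(n)}{n-s},\qquad a(n)=A\sqrt n\,\log_2^2(2n),\qquad A=\log\log k .$$

Window-UCB forms a confidence bound from every trailing window and keeps the smallest, in the spirit of the CUSUM statistic of Page (1954). To stay competitive, an alternative must look good throughout its run.

## 3. PCS Analysis under Dependence

This section gives a lower bound on the PCS of Algorithm 1 and an upper bound on the PCS of every algorithm.

### 3.1. A Boundary-Crossing Bound

For a level $\theta$, let $T_i$ be the first $n\in\{m,2m,\ldots\}$ with $U_i(n)<\theta$. If the index of alternative 1 never falls below $\theta$, then $n_i\le T_i$ for all $i\ge2$. This observation of Li et al. (2025b) holds on every sample path, so it survives dependence.

**Property 1.** Algorithm 1 selects correctly whenever $U_1(n)\ge\theta$ for all $n\in\{m,2m,\ldots\}$ and

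$$\sum_{i\ge2}T_i+\max_{i\ge2}T_i<m\lfloor B/m\rfloor .$$

For sample means, stationarity and a finite variance are enough to protect the best alternative.

**Lemma 1.** If $(Y_t)$ is stationary with mean zero and variance at most $w$, then for every $b>0$,

$$\Pr\{\bar Y(n)\ge-b\text{ for all }n\}\ge \frac{b^2}{b^2+w}.$$

This improves the bound $\exp(-\pi^2w/(6b^2))$ that Li et al. (2025b) obtain under independence. It also yields the following estimate.

**Lemma 2.** Assume the IZ condition, and let $q(n)=\max_{i\ge2}\Pr\{\bar X_i(n)-\mu_i\ge\gamma/2\}$. For every $R\in\{1,2,\ldots,\infty\}$, batched greedy satisfies

$$1-\mathrm{PCS}\le\frac{4\operatorname{Var}(\bar X_1(m))}{\gamma^2}+\sum_{1\le r<R}q(rm)+k\,q(Rm),$$

where the last term is omitted if $R=\infty$.

For Gaussian runs whose sample-mean variances decay uniformly at a polynomial rate, $q$ is summable. Lemma 2 then gives sample optimality.

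### 3.2. A Bound for All Algorithms

Our hard instances contain rare pulses during which an inferior alternative behaves like the best.

Let $\phi$ be bounded and compactly supported, with $\phi=1$ on $[0,1]$. Let $\nu$ be a measure on $[1,\infty)$ with $\int L\,\nu(dL)<\infty$. Let $\Pi$ be a Poisson process of points $(x,L)\in\mathbb R\times[1,\infty)$ with intensity $dx\,\nu(dL)$, and set

$$Z_t^0=\Delta\sum_{(x,L)\in\Pi}\int_{t-1}^t\phi\Big(\frac{u-x}{L}\Big)du. \tag{2}$$

The sum has finitely many nonzero terms almost surely. A *pulse noise of height $\Delta$* is a sequence $Z_t=Z_t^0-\mathrm E[Z_t^0]+W_t$, where $W$ is an independent centered stationary sequence, possibly zero. The expected number of pulses whose plateau $[x,x+L]$ covers $[0,n]$ is

$$\Lambda_n=\int(L-n)^+\nu(dL).$$

**Lemma 3.** Under $\Pr_0$, let run $i$ be $Z-\Delta$, where $Z$ is a pulse noise of height $\Delta$. Under $\Pr_i$, let it be $Z$, with the other runs unchanged. Fix $\varepsilon\in(0,1)$, and put $p_0=\varepsilon$ and $p_n=\min\{\varepsilon,\Lambda_n\}$ for $n\ge1$. If $p_N>0$, then every algorithm satisfies

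$$\Pr\nolimits_i\{i^*=i\}\le\frac{\mathrm E_0[n_i]}{p_0+\cdots+p_N}+\frac{\Pr_0\{i^*=i\}}{p_N}+2\varepsilon .$$

In particular, give all $k$ runs independent copies of one pulse noise of height $\gamma$, and average over $i$. For some position of the best alternative in the resulting slippage configuration,

$$\mathrm{PCS}\le\frac{B}{k(p_0+\cdots+p_N)}+\frac1{kp_N}+2\varepsilon. \tag{3}$$

This holds even if the algorithm knows the law of the noise.

## 4. The Optimal Budget under Short Memory

### 4.1. Memory and Gap Conditions

**Assumption 1 (Short Memory).** There is a constant $\sigma>0$ such that, for every $i$ and every finite real sequence $(c_t)$,

$$\operatorname{Var}\Big(\sum_tc_tX_{i,t}\Big)\le\sigma^2\sum_tc_t^2 .$$

Equivalently, each spectral density is at most that of white noise with variance $\sigma^2$. For uncorrelated output, this is a bound on the variance. For output with nonnegative autocorrelations, it is a bound on the variance parameter $\lim_n n\operatorname{Var}(\bar X_i(n))$.

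**Assumption 2 (Mean Gaps).** The means satisfy $\mu_1-\mu_i\ge\Delta_i>0$ for given numbers $\Delta_2,\ldots,\Delta_k$, which may depend on $k$. For some constants $\eta\in(0,1]$ and $C$,

$$\sum_{i\ge2}\Delta_i^{-2-\eta}\le Ck\qquad\text{and}\qquad H_k:=\sum_{i\ge2}\Delta_i^{-2}\ge k/C .$$

It follows that $H_k=\Theta(k)$. The assumption covers the IZ condition. It also covers the configuration $\Delta_i=(i/k)^\beta$ with $0<\beta<1/2$, studied by Jamieson et al. (2013) and Li et al. (2025b).

### 4.2. The Length of an Imitation

Window-UCB maintains a valid confidence sequence.

**Lemma 4.** Under Assumption 1, Window-UCB satisfies $\Pr\{U_1(n)\ge\mu_1\text{ for all }n\}\ge1-14\sigma^2/A^2$.

We may therefore take $\theta=\mu_1$ in Property 1. It remains to bound how long an inferior alternative keeps its index above $\mu_1$.

Fix $\Delta>0$, $\varepsilon\in(0,1/4)$, and a centered run $(Y_t)$. Call an interval $E$ of consecutive integers *elevated* if

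$$\sum_{t\in J}(Y_t-\Delta)\ge-\varepsilon\Delta|E|\quad\text{for every subinterval }J\subseteq E .$$

Let $R_N$ be the largest $n\le N$ for which $(0,n]$ is elevated, with $R_N=0$ if there is none.

**Lemma 5 (Sharp Imitation Bound).** If $(Y_t)$ is stationary and satisfies Assumption 1, then

$$\mathrm E[R_N]\le1+c(\varepsilon)\frac{\sigma^2}{\Delta^2}\log\frac{9N}{\varepsilon^2},\qquad c(\varepsilon)=\frac{(1+\varepsilon)(\pi/8+\varepsilon)}{2\pi(\pi/8-\varepsilon)^2}.$$

As $\varepsilon\to0$, $c(\varepsilon)\to4/\pi^2$. Applying Chebyshev's inequality at each sample size would give the crossing time a coefficient of 1. The improvement reflects that a stationary run cannot be extremal for Chebyshev's inequality at all time scales at once.

The next lemma supplies noise that matches this bound.

**Lemma 6 (Least Favorable Noise).** For every $\kappa\in(0,4\sigma^2/\pi^2)$, $\Delta>0$, and $k\ge2$, there is a pulse noise of height $\Delta$ with

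$$\Lambda_n=\frac{\kappa}{\Delta^2n}\Big(1-\frac nk\Big)^2,\qquad1\le n\le k .$$

It is uncorrelated with variance $\sigma^2$, is finitely dependent, and has exponential moments of every order.

### 4.3. The Critical Budget

Let $\mathrm{PCS}_k^*(B)$ be the supremum, over all algorithms, of the worst-case PCS under Assumptions 1 and 2. The algorithms may know $\sigma$ and the $\Delta_i$.

**Theorem 1 (Exact Cost of Serial Dependence).** Let $B_k^*$ be as in (1), and suppose that $B/B_k^*\to\rho\in(0,\infty)$. Then

$$\lim_{k\to\infty}\mathrm{PCS}_k^*(B)=\min\{1,\rho\}.$$

If $\rho>1$, the worst-case PCS of Window-UCB tends to one. The limit is unchanged if the class is restricted to uncorrelated, finitely dependent runs with exponential moments of every order.

Under the IZ condition, $B_k^*\sim4\sigma^2k\log k/(\pi^2\gamma^2)$. For $\Delta_i=(i/k)^\beta$, it is asymptotic to $4\sigma^2k\log k/(\pi^2(1-2\beta))$. With any linear budget, the worst-case PCS of every algorithm tends to zero.

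Above $B_k^*$, higher confidence has no first-order cost. Below it, an asymptotically optimal strategy is to discard alternatives at random until Window-UCB can afford the rest.

**Remark 1.** The dependence range in Lemma 6 grows with $k$. Replacing $[1,k]$ by $[1,\infty)$ in its proof gives up finite dependence and yields $\Lambda_n=\kappa/(\Delta^2n)$. Under the IZ condition, a single known uncorrelated noise law therefore forces a budget of order $k\log k$.

## 5. Extensions and Discussions

Throughout this section we assume the IZ condition. The positive results below do not use independence across alternatives, so they also allow common random numbers.

### 5.1. Moving Beyond Short Memory

Consider the class defined by $\operatorname{Var}(\bar X_i(n))\le v(n)$ for all $i$ and $n$. We assume that $v(n)>0$ is nonincreasing with limit zero and that $nv(n)$ is nondecreasing. For $s>0$, define

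$$B_k(s)=k+k\sum_{n\ge1:\ sv(n)>1/k}\min\{1,sv(n)\}.$$

**Theorem 2 (General Variance Decay).** Fix $\delta\in(0,1)$.

(a) If $B\ge4B_k\big(12/(\delta\gamma^2)\big)$, batched greedy has worst-case PCS at least $1-\delta$.

(b) If $k\ge16/\delta^2$ and $B\le(\delta^2/16)B_k\big(\delta/(128\gamma^2)\big)$, every algorithm has worst-case PCS at most $\delta$.

For $v(n)=\sigma^2n^{2h-2}$ with $h\in(1/2,1)$, both thresholds have order $k^{1/(2-2h)}$. The budget is already quadratic at $h=3/4$. Batched greedy attains the optimal order without knowing $h$.

### 5.2. Reversible Markov Chains

The logarithm in Theorem 1 disappears when the output comes from a reversible chain. The reason is the following analogue of the complete convergence theorem of Hsu and Robbins (1947).

**Lemma 7.** Let $Y_t=g(\xi_t)$ be a centered function of a stationary reversible Markov chain, with $\operatorname{Var}(\bar Y(n))\le\sigma^2/n$ for all $n$. Then, for all $b>0$ and $m\ge1$,

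$$\sum_{r\ge1}\Pr\{\bar Y(rm)\ge b\}\le\frac1m\Big(\frac{16\sigma^2}{b^2}+\frac{2\sigma}{b}\Big).$$

**Theorem 3 (Sample Optimality under Reversibility).** Suppose that every centered run satisfies the hypotheses of Lemma 7.

(a) Let $n_0\ge1$ satisfy $f(n)\le\gamma/3$ for all $n\ge n_0$. Then meta-UCB satisfies

$$\mathrm{PCS}\ge\frac{\gamma^2}{\gamma^2+9\sigma^2}-\frac{2k}{B}\Big(n_0+\frac{144\sigma^2}{\gamma^2}+\frac{6\sigma}{\gamma}\Big).$$

(b) Batched greedy satisfies $1-\mathrm{PCS}\le(68\sigma^2/\gamma^2+4\sigma/\gamma)/\lfloor B/(4k)\rfloor$.

Both algorithms are therefore sample optimal, with no spectral gap and no restriction on the state space. An i.i.d. sequence is a reversible chain, so part (a) contains the IZ sample optimality result of Li et al. (2025b).

### 5.3. Mixing Output and Robust Indices

A run is strongly mixing at rate $\alpha(n)$ if $|\Pr(F\cap G)-\Pr(F)\Pr(G)|\le\alpha(n)$ whenever $F$ depends on observations up to some time $t$ and $G$ on observations from time $t+n$ onward. We take $\alpha(n)$ nonincreasing with limit zero.

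Let $\psi(x)=\max\{-M,\min\{M,x\}\}$, where $M\ge\gamma/2+\sigma^2/\gamma$. The location estimator of Huber (1964) gives the decoupled index

$$U_i(n)=\sup\Big\{\theta:\sum_{t\le n}\psi(X_{i,t}-\theta)\ge0\Big\}. \tag{4}$$

**Theorem 4 (Sample Optimality under Mixing).** Consider the class of runs with variance at most $\sigma^2$ that are strongly mixing at rate $\alpha(n)$.

(a) If $\sum_n\alpha(n)<\infty$, then for every $\delta>0$ there are $m$ and $c$ such that Algorithm 1 with index (4) has worst-case PCS at least $1-\delta$ whenever $B\ge ck$.

(b) If $\sum_n\alpha(n)=\infty$, no algorithm is sample optimal.

(c) For some summable rate $\alpha(n)$, no meta-UCB algorithm is sample optimal.

Li et al. (2025b) conjecture that robust decoupled indices can also be sample optimal. Under dependence they can do strictly more than sample means. A burst that is both long and high distorts the sample mean long after it ends, and clipping limits this effect.

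## 6. Concluding Remarks

For short-memory output, large-scale selection costs an extra factor $\log k$ in the worst case, with exact coefficient $4/\pi^2$. Long memory raises the cost to a power of $k$. Reversibility or summable mixing restores a linear budget. In each case a decoupled algorithm that selects by sample size attains the optimal order.

Several questions remain open. We do not know whether an index based only on the cumulative sample mean can attain $4/\pi^2$, or what the sharp constant is under long memory. The analysis assumes stationarity, so it ignores warm-up. Finally, the error terms in Theorem 1 decay slowly, and Window-UCB would need tuning and numerical study before practical use.

# E-Companion

## EC.1. Proofs

### EC.1.1. Proof of Lemma 1

The maximal ergodic theorem (Garsia 1965) states that a stationary integrable sequence $(D_t)$ satisfies $\mathrm E[D_1\mathbf 1_F]\ge0$, where $F=\{\sup_n\sum_{t\le n}D_t>0\}$. Apply it with $D_t=-Y_t-b$, and let $p=\Pr(F)$. Then

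$$bp\le-\operatorname{Cov}(Y_1,\mathbf 1_F)\le\sqrt{wp(1-p)},$$

so $p\le w/(w+b^2)$. ∎

### EC.1.2. Proof of Lemma 2

Take $\theta=\mu_1-\gamma/2$. By Lemma 1 applied to batch means, the first term bounds the probability that the best index ever falls below $\theta$.

For $i\ge2$, we have $\Pr\{T_i>rm\}\le q(rm)$. Hence the last term bounds $\Pr\{\max_iT_i>Rm\}$. By Markov's inequality, the middle term bounds

$$\Pr\Big\{\sum_{i\ge2}\big(\min\{T_i/m,R\}-1\big)\ge k\Big\}.$$

Outside these three events, $\sum_{i\ge2}T_i<2km$. Since $\lfloor B/m\rfloor\ge4k$, Property 1 applies. ∎

### EC.1.3. Proof of Lemma 3

The number of pulses whose plateau covers $[0,n]$ is Poisson with mean $\Lambda_n$. Each adds exactly $\Delta$ to each of $Z_1,\ldots,Z_n$. Splitting this Poisson variable shows that $Z_{1:n}$ has the law of $Z'+\Delta K$, where $K$ is Poisson with mean $p_n$ and is independent of the vector $Z'$.

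For measurable $F:\mathbb R^n\to[0,1]$, it follows that

$$\mathrm E F(Z_{1:n})\ge p_ne^{-p_n}\mathrm E F(Z'+\Delta),\qquad \mathrm E F(Z_{1:n}+\Delta)\le e^{-p_n}\mathrm E F(Z'+\Delta)+p_n .$$

Let $G$ be an event that depends on run $i$ only through its first $n$ observations. Integrating out the other runs and the algorithm's randomization gives

$$\Pr\nolimits_0(G)\ge p_n\big(\Pr\nolimits_i(G)-\varepsilon\big).$$

This also holds for $n=0$, when the two probabilities agree.

Apply this inequality to $\{n_i>n\}$ for $n=0,\ldots,N$ and sum. We obtain

$$\mathrm E_0[n_i]\ge(p_0+\cdots+p_N)\big(\Pr\nolimits_i\{n_i>N\}-\varepsilon\big).$$

Applying it to $\{i^*=i,\ n_i\le N\}$ gives

$$\Pr\nolimits_0\{i^*=i\}\ge p_N\big(\Pr\nolimits_i\{i^*=i,\ n_i\le N\}-\varepsilon\big).$$

Rearranging and adding the last two inequalities proves the lemma. ∎

### EC.1.4. Proof of Lemma 4

We use the dyadic argument of Rademacher and Menshov. Let $S_n$ be the centered partial sums of run 1. For $n<2^j$, $S_n$ is a sum of at most $j$ dyadic block sums of distinct lengths. For each of the $j$ lengths, the squared block sums within $(0,2^j]$ have total expectation at most $2^j\sigma^2$. The Cauchy–Schwarz inequality gives

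$$\mathrm E\Big[\max_{n<2^j}S_n^2\Big]\le j^22^j\sigma^2 .$$

If $U_1(n)<\mu_1$ for some $n\in[2^{j-1},2^j)$, then $\max_{t<2^j}|S_t|>a(n)/2$, and $a(n)^2\ge A^22^{j-1}j^4$. This event has probability at most $8\sigma^2/(A^2j^2)$. Summing over $j\ge1$ completes the proof. ∎

### EC.1.5. Proof of Lemma 5

Write $\hat g(\omega)=\int g(u)e^{-\mathrm i\omega u}du$, and define the energy

$$\mathcal E(g)=\frac1{2\pi}\int|\omega||\hat g(\omega)|^2d\omega=\frac1{2\pi}\iint\frac{(g(u)-g(u'))^2}{(u-u')^2}\,du\,du' .$$

The two expressions agree by Plancherel's theorem. The energy is invariant under translation and dilation of the argument. The second expression shows that it is subadditive on nonnegative functions with disjoint supports, because the cross terms are nonpositive.

The semicircle $\sqrt{(1-u^2)^+}$ has transform $\pi J_1(\omega)/\omega$, where $J_1$ is the Bessel function. Since $\int_0^\infty J_1(\omega)^2\omega^{-1}d\omega=1/2$, its energy is $\pi/2$. Hence the semicircle $g_I$ whose diameter is an interval $I$ satisfies

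$$\int g_I=\mathcal E(g_I)=\frac\pi8|I|^2,\qquad\int g_I^2=\frac{|I|^3}6,\qquad\max g_I=\frac{|I|}2. \tag{EC.1}$$

*Step 1: averaging over starting points.* Put $N_1=\lceil N/\varepsilon\rceil$ and $N_2=N_1+N$. For $0\le s<N_1$, let $R(s)$ be the largest $n\le N$ for which $(s,s+n]$ is elevated, or zero if there is none. By stationarity, $\mathrm E[R(s)]=\mathrm E[R_N]$.

Regard the sets $(s,s+R(s)]$ as real intervals. Let $\mathcal I$ be the family of connected components of their union, and put $V=\sum_{I\in\mathcal I}|I|^2$. The values $R(s)$ belonging to a component $I$ sum to at most $1+2+\cdots+|I|$. Therefore

$$N_1\mathrm E[R_N]\le\frac{\mathrm E[V]+N_2}2. \tag{EC.2}$$

*Step 2: testing against semicircles.* Let $y(u)=Y_{\lceil u\rceil}$ on $(0,N_2]$, and $y=0$ elsewhere. If $E$ is elevated, then $\int_J(y-\Delta)\ge-\varepsilon\Delta|E|$ for every real subinterval $J\subseteq E$. Indeed, the integral is minimized when the endpoints of $J$ are integers.

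Cover $I\in\mathcal I$ by a minimal subfamily of the intervals $(s,s+R(s)]$. No point lies in three of them, so their total length is at most $2|I|$. Any subinterval $J\subseteq I$ splits into pieces contained in distinct members of this cover. Thus

$$\int_J(y-\Delta)\ge-2\varepsilon\Delta|I| .$$

The superlevel sets of $g_I$ are subintervals of $I$. Integrating over levels from $0$ to $|I|/2$ gives $\int(y-\Delta)g_I\ge-\varepsilon\Delta|I|^2$.

Set $G=\sum_{I\in\mathcal I}g_I$ and $\zeta=\varepsilon/N_2$. By (EC.1) and subadditivity,

$$\int yG\ge\Delta\Big(\frac\pi8-\varepsilon\Big)V,\qquad\mathcal E(G)+\zeta\int G^2\le\Big(\frac\pi8+\varepsilon\Big)V .$$

*Step 3: using the spectral bound.* Define

$$Q=\frac1{2\pi}\int\frac{|\hat y(\omega)|^2}{|\omega|+\zeta}\,d\omega .$$

Plancherel's theorem and the Cauchy–Schwarz inequality give $(\int yG)^2\le Q\,(\mathcal E(G)+\zeta\int G^2)$. Hence, on every sample path,

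$$V\le\frac{\pi/8+\varepsilon}{\Delta^2(\pi/8-\varepsilon)^2}\,Q. \tag{EC.3}$$

Assumption 1, applied to real and imaginary parts, gives $\mathrm E|\hat y(\omega)|^2\le\sigma^2N_2\min\{1,4/\omega^2\}$. Since $N_2\le2N/\varepsilon$,

$$\mathrm E[Q]\le\frac{\sigma^2N_2}{\pi}\Big(\log\Big(1+\frac2\zeta\Big)+\frac12\Big)\le\frac{\sigma^2N_2}{\pi}\log\frac{9N}{\varepsilon^2}.$$

Combine this with (EC.2), (EC.3), and $N_2/N_1\le1+\varepsilon$. ∎

### EC.1.6. Proof of Lemma 6

*The pulse shape.* Put $C_\phi=\int_0^\infty|\hat\phi(\omega)|^2\omega^{-1}d\omega$. We first find shapes with $C_\phi$ at most $\pi^2/8$ plus an arbitrarily small error.

The Hilbert transform of $\sqrt{(1-u^2)^+}$ equals $u$ for $|u|\le1$ and $u-\operatorname{sgn}(u)\sqrt{u^2-1}$ for $|u|>1$. The Hilbert transform preserves the modulus of the Fourier transform. This function is therefore in $L^2$ and has energy $\pi/2$.

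Convolve it with a smooth probability density supported on $[-\varepsilon,\varepsilon]$. The result lies in the Sobolev space $H^1$, has slope one on $[-1+\varepsilon,1-\varepsilon]$, and has no larger energy. Its smooth cutoffs converge to it in $H^1$, and hence in energy. So there is a smooth compactly supported $\Phi$ with slope one on that interval and $\mathcal E(\Phi)\le\pi/2+\varepsilon$.

Let $\ell=2-2\varepsilon$ and $\phi(u)=\Phi'(\ell u-\ell/2)$. Then $\phi=1$ on $[0,1]$, and

$$C_\phi=\frac{\pi\,\mathcal E(\Phi)}{\ell^2}\le\frac{\pi(\pi/2+\varepsilon)}{(2-2\varepsilon)^2}.$$

The right side tends to $\pi^2/8$ as $\varepsilon\to0$. Since $\kappa<4\sigma^2/\pi^2$, we may fix $\phi$ with $2\kappa C_\phi\le\sigma^2$.

*The noise.* Take $\nu(dL)=2\kappa\Delta^{-2}L^{-3}dL$ on $[1,k]$. Direct integration gives the stated $\Lambda_n$. For a finite real sequence $(c_t)$, let $c(u)=c_{\lceil u\rceil}$. The variance formula for Poisson sums and Plancherel's theorem give

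$$\operatorname{Var}\Big(\sum_tc_tZ_t^0\Big)=\frac{2\kappa}{2\pi}\int|\hat c(\omega)|^2\int_1^k|\hat\phi(L\omega)|^2\frac{dL}L\,d\omega\le2\kappa C_\phi\sum_tc_t^2\le\sigma^2\sum_tc_t^2 .$$

Consequently, $\sigma^2\mathbf 1\{t=0\}-\operatorname{Cov}(Z_0^0,Z_t^0)$ is a nonnegative definite function of $t$. It has finite support because the pulses have bounded length. Let $W$ be an independent centered Gaussian sequence with this covariance.

Then $Z$ is uncorrelated, has variance $\sigma^2$, and is finitely dependent. Each $Z_t$ is a Gaussian variable plus a centered compound Poisson variable with bounded jumps, so it has all exponential moments. ∎

### EC.1.7. Proof of Theorem 1

*Achievability.* All estimates below are uniform over the class. Take $\theta=\mu_1$, fix $\varepsilon\in(0,1/4)$, and put $N=\lceil k\sqrt{\log k}\rceil$. By Lemma 4, the best index stays at or above $\theta$ with probability tending to one.

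We have $a(n)/n\le C_1An^{-1/(2+\eta)}$ for a constant $C_1$. So there are integers $d_i\ge1$ such that $a(n)\le\varepsilon\Delta_in$ for all $n\ge d_i$, and

$$d_i\le C_2\big(1+(A/\Delta_i)^{2+\eta}\big),$$

where $C_2$ depends only on $\varepsilon$ and $\eta$. By Assumption 2, $\sum_id_i=O(kA^3)=o(k\log k)$.

Suppose that $T_i>n\ge d_i$. Then $U_i(t)\ge\mu_1$ for all $t\le n$. Since $a$ is increasing, $(0,n]$ is elevated for the centered run $i$ with $\Delta=\Delta_i$. Thus $\min\{T_i,N\}\le d_i+R_N$, with $R_N$ computed from that run. Lemma 5 shows that $S=\sum_{i\ge2}\min\{T_i,N\}$ satisfies

$$\mathrm E[S]\le\big(c(\varepsilon)+o(1)\big)\sigma^2H_k\log k .$$

The runs are independent, so $\operatorname{Var}(S)\le N\,\mathrm E[S]=o\big((k\log k)^2\big)$.

Assumption 2 also gives $\Delta_i\ge(Ck)^{-1/(2+\eta)}$. Hence $a(N)/N\le\Delta_i/2$ for all $i$ once $k$ is large. The event $T_i>N$ then forces $\bar X_i(N)-\mu_i\ge\Delta_i/2$, and therefore

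$$\Pr\{\max_{i\ge2}T_i>N\}\le4\sigma^2H_k/N\to0 .$$

By Chebyshev's inequality and $N=o(k\log k)$, with probability tending to one,

$$\sum_{i\ge2}T_i+\max_{i\ge2}T_i\le\big(c(\varepsilon)+\varepsilon\big)\sigma^2H_k\log k .$$

If $\rho>1$ and $\varepsilon$ is small, the right side is eventually less than $B$. Property 1 gives $\mathrm{PCS}\to1$.

If $\rho\le1$, fix $\rho'\in(0,\rho)$. Retain each alternative independently with probability $\rho'$, and run Window-UCB, with the same $A$, on those retained. The bound on $\mathrm E[S]$ is multiplied by $\rho'$, and the other estimates remain valid. The best alternative is retained with probability $\rho'$, so $\mathrm{PCS}\ge\rho'-o(1)$. Now let $\rho'\uparrow\rho$.

*Converse.* Fix $\kappa<4\sigma^2/\pi^2$ and put $\Delta_1=\max_{i\ge2}\Delta_i$. Under $\Pr_0$, let each run $i=1,\ldots,k$ be $-\Delta_i$ plus the noise of Lemma 6 with height $\Delta_i$.

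For $i\ge2$, the system $\Pr_i$ belongs to the restricted class in the theorem. Its best alternative is $i$, and alternative 1 takes the place of the missing gap because $\Delta_1\ge\Delta_i$.

Let $\mathcal J=\{i\ge2:\Delta_i^{-2}\le\log k\}$. The other alternatives contribute at most $Ck(\log k)^{-\eta/2}=o(H_k)$ to $H_k$.

Apply Lemma 3 with $N=\lfloor k/\log k\rfloor$ and $\varepsilon=\kappa/\log k$. For $i\in\mathcal J$ and $\log^2k\le n\le N$, we have $\Lambda_n\le\varepsilon$, so $p_n=\Lambda_n$. Uniformly over $\mathcal J$,

$$p_0+\cdots+p_N\ge(1-o(1))\frac{\kappa\log k}{\Delta_i^2},\qquad p_N\ge(1-o(1))\frac{\kappa}{\Delta_i^2N}.$$

Multiply the bound of Lemma 3 by $\Delta_i^{-2}$ and sum over $\mathcal J$. Using $\sum_i\mathrm E_0[n_i]\le B$ and $\sum_i\Pr_0\{i^*=i\}\le1$, we obtain

$$(1-o(1))H_k\min_{i\in\mathcal J}\Pr\nolimits_i\{i^*=i\}\le(1+o(1))\Big(\frac{B}{\kappa\log k}+\frac N\kappa\Big)+2\varepsilon H_k .$$

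Since $N=o(H_k)$ and $\varepsilon\to0$, it follows that $\limsup_k\mathrm{PCS}_k^*(B)\le4\sigma^2\rho/(\pi^2\kappa)$. Let $\kappa\uparrow4\sigma^2/\pi^2$. ∎

### EC.1.8. Proof of Theorem 2

(a) Put $s=12/(\delta\gamma^2)$ and $\chi(n)=\min\{1,sv(n)\}\mathbf 1\{sv(n)>1/k\}$. The budget condition gives $m>\sum_n\chi(n)$. Since $\chi$ is nonincreasing,

$$\sum_{r\ge1}\chi(rm)\le\frac1m\sum_{n\ge1}\chi(n)<1 .$$

In particular, $sv(rm)<1$ for all $r$.

Chebyshev's inequality gives $q(n)\le4v(n)/\gamma^2=(\delta/3)sv(n)$. Let $R$ be the first $r\ge1$ with $sv(rm)\le1/k$. Each of the three terms in Lemma 2 is then at most $\delta/3$.

(b) Use (2) with $\Delta=\gamma$, $W=0$, and $\phi=\mathbf 1_{[0,1]}-\mathbf 1_{(1,2]}$. Let $\nu$ be supported on the positive integers, with

$$L\,\nu\{L\}=\frac{v(L)-v(L+1)}{8\gamma^2}.$$

A pulse contributes to $Z_1^0+\cdots+Z_n^0$ only if its support contains $0$ or $n$. This restricts $x$ to a set of length at most $4L$, and the contribution has absolute value at most $\gamma\min\{n,L\}$. Hence

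$$\operatorname{Var}\Big(\sum_{t\le n}Z_t\Big)\le4\gamma^2\sum_LL\,\nu\{L\}\min\{n,L\}^2=\frac12\sum_{j\le n}(2j-1)v(j)\le n^2v(n).$$

So the noise belongs to the class. Moreover,

$$\Lambda_n\ge\frac12\sum_{L\ge2n}L\,\nu\{L\}=\frac{v(2n)}{16\gamma^2}\ge\frac{v(n)}{32\gamma^2}.$$

Put $\varepsilon=\delta/4$ and $s=\varepsilon/(32\gamma^2)$, so that $\Lambda_n\ge sv(n)/\varepsilon$. Let $N$ be the number of $n\ge1$ with $sv(n)>1/k$. Then $k(p_0+\cdots+p_N)\ge\varepsilon B_k(s)$. Since $k\ge\varepsilon^{-2}$, we also have $kp_N\ge1/\varepsilon$. For $B\le\varepsilon^2B_k(s)$, inequality (3) gives $\mathrm{PCS}\le4\varepsilon=\delta$. ∎

### EC.1.9. Proof of Lemma 7

*Step 1: martingale differences.* Let $(D_r)$ be stationary martingale differences with variance at most $w$. We claim that, for $c>0$,

$$\sum_{r\ge1}\Pr\{D_1+\cdots+D_r\ge2cr\}\le\frac{w}{2c^2}. \tag{EC.4}$$

Set $Q_0=0$, and let $Q_t$ and $I_t$ be the positive and negative parts of $Q_{t-1}+D_t-c$. Then

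$$Q_t=\max_{0\le r\le t}(D_{t-r+1}+\cdots+D_t-cr),$$

which is stochastically increasing in $t$ by stationarity. Thus $\mathrm E[I_t]=c+\mathrm E[Q_t]-\mathrm E[Q_{t-1}]\ge c$. The martingale property gives

$$\mathrm E[Q_t^2]+\mathrm E[I_t^2]\le\mathrm E[Q_{t-1}^2]-2c\,\mathrm E[Q_{t-1}]+w+c^2 .$$

Since $\mathrm E[Q_t^2]\ge\mathrm E[Q_{t-1}^2]$ and $\mathrm E[I_t^2]\ge c^2$, we get $\mathrm E[Q_{t-1}]\le w/(2c)$ for every $t$.

By stationarity, the first $t$ terms of (EC.4) sum to at most $\sum_{r\ge1}\Pr\{Q_t\ge cr\}\le\mathrm E[Q_t]/c$. This proves the claim.

*Step 2: decomposition.* Let $P$ be the transition operator, and let $\lambda$ be the spectral measure of $g$ on $[-1,1]$. We have

$$n\operatorname{Var}(\bar Y(n))=\int\frac1n\sum_{s,t\le n}x^{|s-t|}\,\lambda(dx).$$

The integrand is nonnegative, so Fatou's lemma gives $\int\frac{1+x}{1-x}\lambda(dx)\le\sigma^2$. In particular, $\lambda\{1\}=0$.

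Put $u_\varepsilon=((1+\varepsilon)I-P)^{-1}g$ and $d_\varepsilon(z,z')=u_\varepsilon(z')-Pu_\varepsilon(z)$. For any $u$,

$$\mathrm E\big[(u(\xi_1)-Pu(\xi_0))^2\big]=\|u\|^2-\|Pu\|^2 .$$

By the spectral theorem and dominated convergence, $d_\varepsilon(\xi_0,\xi_1)$ therefore converges in $L^2$ as $\varepsilon\downarrow0$. Its limit $d(\xi_0,\xi_1)$ has second moment at most $\sigma^2$ and conditional mean zero given $\xi_0$. Also $(I-P)u_\varepsilon\to g$, so

$$d(\xi_0,\xi_1)+d(\xi_1,\xi_0)=g(\xi_0)+g(\xi_1).$$

Let $M_n=\sum_{t\le n}d(\xi_{t-1},\xi_t)$ and $M_n'=\sum_{t\le n}d(\xi_t,\xi_{t-1})$. Summing the last identity gives

$$2n\bar Y(n)=M_n+M_n'+g(\xi_n)-g(\xi_0).$$

By reversibility, $M_n'$ has the same law as $M_n$. Hence

$$\Pr\{\bar Y(n)\ge b\}\le2\Pr\{M_n\ge bn/2\}+\Pr\{|g(\xi_0)|\ge bn/2\}.$$

Sum over $n=rm$. Apply (EC.4) to the batch means of the increments of $M$, with $w=\sigma^2/m$ and $c=b/4$. The first terms sum to at most $16\sigma^2/(mb^2)$, and the second terms sum to at most $2\sigma/(mb)$. ∎

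### EC.1.10. Proof of Theorem 3

(a) Take $\theta=\mu_1-\gamma/3$. By Lemma 1 and $f\ge0$, the best index stays at or above $\theta$ with probability at least $\gamma^2/(\gamma^2+9\sigma^2)$.

For $i\ge2$, let $K_i$ count the $n$ with $\bar X_i(n)-\mu_i\ge\gamma/3$. At least one of $n_0,\ldots,n_0+K_i$ is not counted, and at that sample size $U_i(n)<\theta$. Thus $T_i\le n_0+K_i$, and Lemma 7 gives

$$\mathrm E[T_i]\le n_0+144\sigma^2/\gamma^2+6\sigma/\gamma .$$

Bound $\Pr\{2\sum_{i\ge2}T_i\ge B\}$ by Markov's inequality and apply Property 1.

(b) Combine Lemma 2 for $R=\infty$ with Lemma 7 for $b=\gamma/2$. ∎

### EC.1.11. Proof of Theorem 4

(a) We use the inequality of Ibragimov (1962): bounded variables $F$ and $G$ separated by lag $n$ satisfy $|\operatorname{Cov}(F,G)|\le4\alpha(n)\|F\|_\infty\|G\|_\infty$. It extends to $n=0$ with $\alpha(0)=1/4$. Put $\bar\alpha=\sum_{n\ge0}\alpha(n)$.

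Take $\theta=\mu_1-\gamma/2$ and $b=\gamma/4$. For a given alternative, let $V_r$ be the mean of $\psi(X_{i,t}-\theta)$ over its $r$th batch. Then $U_i(rm)\ge\theta$ if and only if $V_1+\cdots+V_r\ge0$. The sequence $(V_r)$ is bounded by $M$ and is strongly mixing at rate $\alpha$.

Use the inequality $(y-u)^+\le y^2/(4u)$ with $u=M-\gamma/2\ge\sigma^2/\gamma$. Since $\psi$ is odd and nondecreasing, it gives $\mathrm E[V_r]\ge b$ for the best alternative and $\mathrm E[V_r]\le-b$ for the others.

For the best alternative, $\operatorname{Var}(V_r)\le8M^2\bar\alpha/m$. By Lemma 1, we can fix $m$ so that its index stays at or above $\theta$ with probability at least $1-\delta/2$.

For an inferior alternative, let $\tau=\min\{T_i/m-1,N\}$, $\varepsilon=b/(2M)$, and $j(r)=\lceil r/(1+\varepsilon)\rceil$. Since $V_1+\cdots+V_\tau\ge0$,

$$\sum_rV_r\mathbf 1\{\tau\ge j(r)\}=\sum_{r\le(1+\varepsilon)\tau}V_r\ge-M\varepsilon\tau=-\frac{b\tau}2 .$$

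The event $\{\tau\ge j(r)\}$ depends only on $V_1,\ldots,V_{j(r)}$. The expectation of the left side is therefore at most

$$-b\,\mathrm E[\tau]+4M\sum_r\alpha(r-j(r)).$$

The lag $r-j(r)=\lfloor r\varepsilon/(1+\varepsilon)\rfloor$ takes each value at most $2+1/\varepsilon$ times. Letting $N\to\infty$ gives

$$\mathrm E[T_i/m]\le1+\frac{8M}{b}\Big(2+\frac{2M}b\Big)\bar\alpha .$$

This bound is uniform over the class. For $c$ large, Markov's inequality and Property 1 complete the proof.

(b) Use (2) with $\Delta=\gamma$, $W=0$, and $\phi=\mathbf 1_{[0,1]}$. Let $\nu$ be supported on the positive integers, with $L\,\nu\{L\}=c_0(\alpha(L)-\alpha(L+1))$.

Only pulses covering $[0,n-1]$ affect both $(Z_t)_{t\le0}$ and $(Z_t)_{t\ge n}$. Deleting them makes these two sequences independent, and changes them with probability at most $\Lambda_{n-1}$. So $Z$ is strongly mixing at rate $3\Lambda_{n-1}\le3c_0\alpha(n)$. Its variance is at most $\gamma^2\Lambda_0=\gamma^2c_0\alpha(1)$. For small $c_0>0$, it belongs to the class.

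On the other hand,

$$\sum_{n\ge0}\Lambda_n\ge\frac12\sum_LL^2\nu\{L\}=\frac{c_0}2\sum_{n\ge1}\alpha(n)=\infty .$$

Hence every $p_n$ is positive and $\sum_np_n=\infty$. In (3) with $B=ck$, let $k\to\infty$, then $N\to\infty$, and then $\varepsilon\to0$. The worst-case PCS tends to zero.

(c) Let the best alternative be noiseless. Give each of the others mean $\mu_1-\gamma$ and centered noise built as in (2), with $\phi=\mathbf 1_{[0,1]}$ and with height $L^{2/3}$ for a pulse of length $L$. Take $\nu(dL)=(\sigma^2/6)L^{-7/2}dL$ on $[1,\infty)$.

The variance is at most $\int L^{7/3}\nu(dL)=\sigma^2$. Also $\Lambda_n$ is a constant multiple of $n^{-3/2}$ for $n\ge1$. By the argument in part (b), the mixing rate is summable.

Put $\ell=\lceil k^{5/8}\rceil$. Since $k\Lambda_\ell\to\infty$, with probability tending to one some inferior alternative $i$ has a pulse covering $[0,\ell]$. All pulses are nonnegative, so for every $n\le B=ck$,

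$$\bar X_i(n)-\mu_1\ge\ell^{2/3}\min\{1,\ell/B\}-O(1).$$

The right side tends to infinity, because $\ell^{5/3}/k\ge k^{1/24}$. The bonus $f$ is bounded, so alternative $i$ always has a larger index than alternative 1. The best alternative is then sampled only once, and it is not selected for any $c>1$. ∎
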